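# On the Redundancy of Letter-by-Letter Descriptions in Multi-Stage Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-alphabet memoryless source emits a sequence $X^n$, which is guessed in $k$ stages through successively finer descriptions. We ask how much the exponent of the $\rho$-th guessing moment, divided by $\rho$, increases when the descriptions must be computed letter by letter. (1) For given $\rho$ and unconstrained description alphabets, the worst-case increase is exactly $1-1/k$ bits, so half a bit for two stages. The bound is achieved by packing cubes whose volumes are tilted source probabilities, whereas the Huffman construction proposed by Graczyk and Sason can lose arbitrarily many bits. (2) One description per source loses less than $1.43$ bits for all $\rho$ simultaneously. For non-uniform sources described in long blocks, we determine the price per block of not knowing $\rho$, with a converse that holds for almost every $\rho$. This price is positive and does not depend on the source.

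## I. Introduction

In the guessing problem of Massey [1] and Arikan [2], an i.i.d. sequence $X^n$ is identified by questions of the form "Is $X^n=x^n$?". The least $\rho$-th moment of the number of questions has exponent $\rho H_\alpha(X)$, where $H_\alpha$ is the Rényi entropy of order $\alpha=1/(1+\rho)$.

Graczyk and Lapidoth [3] and Graczyk and Sason [4] allowed the guesser to guess an ancillary sequence first. When that sequence is $(f(X_1),\dots,f(X_n))$ and is guessed until found, the exponent is [4, Theorem 1]
$$\rho\max\big\{H_\alpha(f(X)),\,H_\alpha(X\mid f(X))\big\}.\tag{1}$$
As a candidate for minimizing (1), [4] proposes a map that is built by Huffman merging and does not depend on $\rho$. It leaves the best block-wise description as an open problem.

We ask what these two conveniences cost. How much is lost because $f$ acts on single letters, and how much because it ignores $\rho$? We consider any number $k\ge2$ of stages. A counting argument (Proposition 2) shows that with completely unrestricted ancillary variables, the least exponent is
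$$\frac{\rho}{k}\,H_\beta(X),\qquad \beta=\frac{k}{k+\rho}.\tag{2}$$
The *redundancy* of a description is the excess of its exponent over (2), divided by $\rho$. For memoryless sources on finite alphabets, we prove the following.

1) For every $\rho>0$, some letter-by-letter description, with freely chosen alphabet sizes, has redundancy at most
$$(1-1/k)\ \text{bits}.\tag{3}$$
This constant is optimal for every $k$ and $\rho$, and we identify the sources with zero redundancy (Theorem 1). For two stages and a prescribed range of $f$, a convex program gives the minimum of (1), divided by $\rho$, within one bit. The Huffman map can have redundancy of order $\log|\mathcal X|$ even with the best size of its range (Theorem 2).

2) Every source has one letter-by-letter description whose redundancy is below $1.43$ bits for all $\rho$. Now let a non-uniform source be described in blocks of length $b\to\infty$. If $\rho$ is known, the redundancy per block can be made exponentially small in $b$. If it is not, the best asymptotic redundancy per block is
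$$\Gamma_k(\rho):=\frac{(1+\rho)\log(1+\rho)-(k+\rho)\log(1+\rho/k)}{2k\rho}>0.\tag{4}$$
More precisely, one sequence of descriptions achieves (4) for every $\rho$, and no sequence does better on a set of $\rho$ of positive measure (Theorem 3).

The bound (3) is the counterpart of the one-bit bound for symbol codes in data compression. It also says that every random variable can be split so that a chain-rule inequality for Rényi entropies is tight up to a constant. The relation between the orders $\alpha$ and $\beta$ is the one in Dupuis's chain rules [5]. The order $k/(k+1)$ also arises when one of $k$ independent strings is to be guessed [6].

Our construction is the layer-by-layer packing of squares and cubes of Moon and Moser [7] and Meir and Moser [8], known for rectangles as next-fit decreasing height [9]. The packing argument is theirs; to our knowledge, its connection with guessing is new. Partitioning an alphabet according to prescribed cell sizes is the method of Bunte and Lapidoth for task encoding [10], where the description is given to the decoder rather than guessed. Section IV borrows Shtarkov's maximized likelihood [11], and its almost-everywhere converse is in the tradition of Bahadur [12] and Rissanen [13]. In universal compression an unknown source parameter costs about $\frac12\log b$ per block [13], [14], whereas the cost (4) is bounded.

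## II. Preliminaries

We use the following notation.

- Logarithms are natural, so one bit is $\log 2$. We write $[1:N]:=\{1,\dots,N\}$.
- The source has probability mass function (PMF) $P$ on $\mathcal X=[1:N]$, where $N\ge2$ and $P(1)\ge\dots\ge P(N)>0$.
- For $t\in(0,1)$, let $P_t(x):=P(x)^t/\sum_{x'}P(x')^t$.
- Given $k\ge 2$ and $\rho>0$, let
$$\alpha:=\frac1{1+\rho},\quad \beta:=\frac{k}{k+\rho},\quad \gamma:=\frac1k+\frac1\rho,\quad q:=P_\beta,\quad z:=q^{1/k}.$$

**Definition 1 (Arimoto–Rényi conditional entropy [15]).** For $t\in(0,1)$,
$$H_t(U\mid V):=\frac{t}{1-t}\log\sum_v\Big(\sum_uP_{UV}(u,v)^t\Big)^{1/t}.$$
For constant $V$, this is the Rényi entropy $H_t(U)$.

**Proposition 1 (Arikan [2]).** Let $(U_i,V_i)$ be i.i.d. pairs on a finite set $\mathcal U\times\mathcal V$. The least $\rho$-th moment of the number of guesses of $U^n$ given $V^n$ lies between $(1+n\log|\mathcal U|)^{-\rho}e^{n\rho H_\alpha(U|V)}$ and $e^{n\rho H_\alpha(U|V)}$.

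**Definition 2 (Description).** A *$k$-stage description* $\mathbf f=(f_0,\dots,f_k)$ consists of maps on $\mathcal X$ such that $f_0$ is constant, $f_k$ is the identity, and each $f_{j-1}$ is a function of $f_j$. The nonempty fibers of $f_j$ are the *cells of level $j$*.

In Stage $j$, the guesser finds $(f_j(X_1),\dots,f_j(X_n))$, knowing the outcome of Stage $j-1$. The total number of guesses lies between the largest stage count and $k$ times that count. By Proposition 1, the exponent of its $\rho$-th moment is therefore
$$E(\mathbf f,\rho)=\rho\max_{j\in[1:k]}H_\alpha\big(f_j(X)\mid f_{j-1}(X)\big),$$
which is (1) when $k=2$.

We compare this with *unrestricted schemes*. Such a scheme consists of $k-1$ discrete ancillary variables, with an arbitrary joint law with $X^n$, and a possibly randomized strategy. The strategy asks equality questions about the ancillary variables and $X^n$ in any adaptive order. It stops when a guess of $X^n$ is confirmed, after $G$ questions in total.

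**Proposition 2.** With the infimum taken over unrestricted schemes,
$$\lim_{n\to\infty}\frac1n\log\inf\mathbb E[G^\rho]=\frac\rho kH_\beta(X).$$
Ancillary variables that are functions of $X^n$ suffice to attain the limit.

*Proof:* See Appendix A.

**Definition 3 (Redundancy).** The redundancy of $\mathbf f$ is $r(\mathbf f,\rho):=\max_j r_j$, where
$$r_j:=H_\alpha\big(f_j(X)\mid f_{j-1}(X)\big)-\tfrac1kH_\beta(X).$$

**Definition 4 (Weight).** A *weight of level $j$* is a positive function $s$ on $\mathcal X$ that is constant on each level-$j$ cell $B$ and satisfies $\sum_{B\subseteq A}s(B)\le1$ for each level-$(j-1)$ cell $A$.

**Lemma 1.** Every description has the following properties.

a) With minima over the weights of level $j$,
$$e^{\rho H_\alpha(f_j(X)|f_{j-1}(X))}=\min_s\sum_xP(x)s(x)^{-\rho},\qquad e^{\rho r_j}=\min_s\mathbb E_q\big[(z/s)^\rho\big].\tag{5}$$
The minimizer satisfies $\sum_{B\subseteq A}s(B)=1$ for every $A$.

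b) If $s_1,\dots,s_k$ are weights of levels $1,\dots,k$, then $\sum_x\prod_js_j(x)\le1$.

c) For every PMF $Q$ on $\mathcal X$, with $H_Q$ denoting Shannon entropy under $Q$,
$$r_j\ge H_Q\big(f_j(X)\mid f_{j-1}(X)\big)-\tfrac1kH(Q)-\gamma D(Q\|q).\tag{6}$$

*Proof:* See Appendix B.

## III. Descriptions for a Given $\rho$

By (5), we want weights that are not much smaller than $z$ at every level. Regard the symbol $x$ as a $k$-dimensional cube of side $z(x)$, so that the total volume is one. We pack these cubes into slabs, divide the slabs into rows, and so on. The description of $x$ records its position.

**Algorithm 1 (layered description).** The input is a positive function $u$ on $[1:N]$ and a number $\lambda>0$. All cells are intervals, and the first symbol $x_B$ of a cell $B$ is its *leader*.

a) For $j=1,\dots,k-1$, cut each level-$(j-1)$ cell from left to right into level-$j$ cells. Each new cell consists of the first unused symbol, followed by the longest (possibly empty) run of symbols whose values $u(x)^{k-j}$ sum to at most $\lambda^{k-j}$. The leader is not counted in this sum.

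b) The level-$k$ cells are the singletons.

**Lemma 2.** In the output of Algorithm 1, let $A$ be a level-$(j-1)$ cell, and let $B$ range over the level-$j$ cells in $A$.

a) For every non-increasing $w\ge0$,
$$\sum_Bw(x_B)\le w(x_A)+\lambda^{-(k-j)}\sum_{x\in A\setminus\{x_A\}}w(x)u(x)^{k-j}.\tag{7}$$

b) If $j\ge2$ and $u$ is non-increasing, or if $j=k$, then $\sum_Bu(x_B)\le\max u+\lambda$.

c) There are fewer than $1+\lambda^{-(k-1)}\sum_xu(x)^{k-1}$ cells of level 1.

*Proof:* See Appendix C.

Run Algorithm 1 with $u=z$ and $\lambda=(1-q(1))^{1/k}$, and put $L:=z(1)+\lambda$. Then $\sum_{B\subseteq A}z(x_B)\le L$ at every level. For $j=1$ this is (7) with $w=z$, and for $j\ge2$ it is Lemma 2b. Hence $s(B):=z(x_B)/L$ is a weight, and it satisfies $z/s\le L$. By (5) and the concavity of the $k$-th root,
$$r(\mathbf f,\rho)\le\log\Big(q(1)^{1/k}+(1-q(1))^{1/k}\Big)\le\Big(1-\frac1k\Big)\log2.\tag{8}$$

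The constant cannot be lowered. If $X$ is a fair bit, every description has a stage of conditional entropy $\log2$, while $H_\beta(X)=\log 2$. On a larger alphabet, let $P$ tend to a fair bit. The least redundancy tends to the same constant, because there are finitely many chains of partitions and the entropies are continuous in $P$.

We next determine when nothing is lost. Let $s_1,\dots,s_k$ be the minimizers in (5) for an arbitrary description. Jensen's inequality and Lemma 1b give
$$\sum_jr_j\ge\sum_j\mathbb E_q\log\frac z{s_j}=\sum_xq(x)\log\frac{q(x)}{\prod_js_j(x)}\ge0.\tag{9}$$
Thus $r(\mathbf f,\rho)\ge0$. If $r(\mathbf f,\rho)=0$, then every $r_j$ vanishes and Jensen's inequality is tight, so $s_j=z$ for all $j$.

In that case $z$ has a constant value $1/K_i$ on the $i$-th cell of level 1, and $\sum_i1/K_i=1$. The minimizing weights sum to one, so this cell and its subcells split into exactly $K_i$ parts at every later level. The cell therefore has $K_i^{k-1}$ symbols, on which $P\propto q^{1/\beta}=K_i^{-(k+\rho)}$. Conversely, for a source of this form, these regular splittings make $z$ a weight of every level, and (5) gives zero redundancy.

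We have proved the following theorem.

**Theorem 1.** Let $k\ge2$ and $\rho>0$.

a) Every source on a finite alphabet has a $k$-stage description, given by Algorithm 1, that satisfies (8).

b) For every alphabet size $N\ge2$,
$$\sup_P\min_{\mathbf f}r(\mathbf f,\rho)=(1-1/k)\log2.$$

c) The least redundancy is zero if and only if there are positive integers $K_i$ with $\sum_i1/K_i=1$ such that $\mathcal X$ splits into groups of $K_i^{k-1}$ symbols, with $P\propto K_i^{-(k+\rho)}$ on the $i$-th group.

For example, let $k=2$ and $\rho=1$, and write $1=\frac12+\frac13+\frac16$. The corresponding source has two symbols of probability $27/84$, three of probability $8/84$, and six of probability $1/84$. If $f$ names the group, then $H_{1/2}(f(X))$, $H_{1/2}(X|f(X))$ and $\frac12H_{2/3}(X)$ all equal $\log(18/7)$.

The link with packing becomes exact for large $\rho$. Fix $z$, let $P\propto z^{k+\rho}$, and let $\rho\to\infty$. By (5), $e^{r_j}\to\max_A\sum_{B\subseteq A}\max_Bz$, which is the extent in direction $j$ of the layered packing defined by $\mathbf f$. In this limit, (8) becomes the result of [7], [8] that cubes of total volume one fit into a cube of volume $2^{k-1}$.

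### A Prescribed Range, and the Huffman Construction

Now let $k=2$ and, as in [4], require $f=f_1$ to take values in $[1:m]$. Define
$$\Phi_m:=\inf_{s,u}\ \frac1\rho\log\max\Big\{\sum_xP(x)s(x)^{-\rho},\ \sum_xP(x)u(x)^{-\rho}\Big\},$$
where $s,u\colon\mathcal X\to(0,1]$ satisfy $\sum_xs(x)u(x)\le1$ and $\sum_xu(x)\le m$. This program is convex in $(\log s,\log u)$.

By Lemma 1, the two minimizing weights of any such $f$ are feasible, so $E(\mathbf f,\rho)\ge\rho\Phi_m$. Conversely, take a feasible pair and relabel the symbols so that $s$ is non-increasing. This is allowed because Lemma 2 does not involve $P$. Run Algorithm 1 with $u$ and $\lambda=1$. By Lemma 2a and 2b, $s(x_B)/2$ and $u/2$ are weights of levels 1 and 2. By Lemma 2c, there are at most $m$ cells of level 1. Since $s(x_B)\ge s(x)$ on $B$, (5) gives
$$\Phi_m\le\min_{f\colon\mathcal X\to[1:m]}\frac{E(\mathbf f,\rho)}\rho\le\Phi_m+\log2.\tag{10}$$

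The candidate $f_m^*$ of [4], which originates in [16], repeatedly merges the two least likely cells until $m$ remain. Sason [17, Theorem 2] proved that for $2\le m<N$,
$$H_\alpha(f_m^*(X))\ge\max_{f\colon\mathcal X\to[1:m]}H_\alpha(f(X))-C_\alpha,\tag{11}$$
where $C_\alpha$ depends only on $\alpha$. This near-maximality can make the first stage too expensive.

Fix $\tau\in(1+\rho/2,\,1+\rho)$, and consider the Zipf law $P(x)\propto x^{-\tau}$ on $[1:N]$. Below, $O(1)$ depends only on $\rho$ and $\tau$. Since $\beta\tau>1>\alpha\tau$,
$$H_\beta(X)=O(1),\qquad H_\alpha(X)=\kappa\log N+O(1),\qquad\kappa:=\frac{1-\alpha\tau}{1-\alpha}>0.$$
Taking $f(x)=\min\{x,m\}$ in (11) yields
$$H_\alpha(f_m^*(X))\ge\kappa\log m-O(1).$$
The convexity of $y\mapsto y^{1/\alpha}$ in Definition 1 yields
$$H_\alpha(X\mid f_m^*(X))\ge H_\alpha(X)-\log m=\kappa\log N-\log m-O(1).$$
Averaging these bounds with coefficients $1/(1+\kappa)$ and $\kappa/(1+\kappa)$ eliminates $m$:
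$$\min_{2\le m<N}r(f_m^*,\rho)\ge\frac{\kappa^2}{1+\kappa}\log N-O(1).\tag{12}$$

The next theorem records both conclusions.

**Theorem 2.** Let $k=2$ and $\rho>0$.

a) The bounds (10) hold for every source and every positive integer $m$.

b) For the Zipf laws with a fixed $\tau\in(1+\rho/2,1+\rho)$, the Huffman descriptions satisfy (12). Their exponents thus diverge as $N\to\infty$, uniformly in $m$, while the exponent of the description in Theorem 1a stays bounded.

## IV. Descriptions That Do Not Depend on $\rho$

The cubes of Section III depend on $\rho$. We now require one description to serve all moments. We also consider descriptions $\mathbf f_b$ of the block alphabet $\mathcal X^b$. For these, $r(\mathbf f_b,\rho)$ is computed for the source $P^{\otimes b}$, so the loss per letter is $r(\mathbf f_b,\rho)/b$.

When $\rho$ is known, (8) and $q(1)\le P(1)$ give block descriptions with redundancy at most $P(1)^{b/k}$. The following theorem treats the case where it is not.

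**Theorem 3.** Let $k\ge2$, and let $P$ be a source on a finite alphabet.

a) There is a description $\mathbf f$ of $\mathcal X$ such that, for all $\rho>0$,
$$r(\mathbf f,\rho)\le\log\Big(1+\big(k\,2^{1-1/k}\big)^{1/k}\Big)<1.43\text{ bits}.$$

b) If $P$ is not uniform, there is a sequence of block descriptions such that, for every $\rho>0$,
$$\limsup_{b\to\infty}r(\mathbf f_b,\rho)\le\Gamma_k(\rho).$$

c) If $P$ is not uniform, every sequence of block descriptions satisfies, for Lebesgue-almost every $\rho>0$,
$$\limsup_{b\to\infty}r(\mathbf f_b,\rho)\ge\Gamma_k(\rho).$$

The function in (4) can also be written as
$$k\,\Gamma_k(\rho)=\frac{(k+\rho)\log\beta-(1+\rho)\log\alpha}{2\rho}=\frac1{2\rho}\int_0^\rho\log\frac{1+y}{1+y/k}\,dy.\tag{13}$$
The middle expression is the difference between the differential Rényi entropies of orders $\alpha$ and $\beta$ of a Gaussian variable. The integral shows that $\Gamma_k$ increases from $0$ to $(\log k)/(2k)$. For two stages the limit is a quarter of a bit, and $\Gamma_2(1)=\frac14\log\frac{32}{27}\approx0.061$ bits.

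For Items a and b, we give each cube the largest size that it has under any tilt. The next lemma limits the resulting waste, independently of the alphabet. For Item c, we show that a good description must reveal the normalized log-likelihood in Stage 1, and we then test it against nearby values of $\rho$.

**Lemma 3.** Let $R^*(x):=\sup_{t\in(0,1)}P_t(x)/q(x)$. For every source and every $\eta\in(0,1)$,
$$\mathbb E_q[(R^*)^\eta]\le\frac{2^\eta}{1-\eta}.$$

*Proof:* See Appendix D.

### A. Proof of Item a

Run Algorithm 1 with $u:=(\sup_tP_t)^{1/k}$ and $\lambda^k:=k\,2^{1-1/k}$. Neither depends on $\rho$. The function $u$ is non-increasing, and $z\le u\le1$ for every $\rho$.

For $j\ge2$, Lemma 2b gives $\sum_{B\subseteq A}z(x_B)\le1+\lambda$. For $j=1$, the same bound follows from (7) with $w=z$, since Lemma 3 gives
$$\sum_xz(x)u(x)^{k-1}=\mathbb E_q\big[(R^*)^{1-1/k}\big]\le\lambda^k.$$
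As in the derivation of (8), $r(\mathbf f,\rho)\le\log(1+\lambda)$.

Finally, $\lambda<1.69$. For $k=2,3$ this is a direct evaluation, and for $k\ge4$ we have $\lambda\le(2k)^{1/k}\le8^{1/4}$. The claim follows since $\log_22.69<1.43$. ∎

### B. Proof of Item b

For the rest of this section, $q=P_\beta^{\otimes b}$ and $z=q^{1/k}$, and $\mathcal X^b$ is ordered by decreasing probability. Limits are taken as $b\to\infty$, and $\xi$ is a standard Gaussian variable.

Let $\psi(t):=\log\sum_xP(x)^t$ and $\sigma^2:=\psi''(\beta)$. We have $\sigma^2>0$ because $P$ is not uniform. Put
$$T(\mathbf x):=\frac{\log P^{\otimes b}(\mathbf x)-b\psi'(\beta)}{\sigma\sqrt b}.$$
Under $q$, the central limit theorem gives $T\Rightarrow\xi$. For $t=\beta+\mu/(\sigma\sqrt b)$, a Taylor expansion of $\psi$ gives
$$\log\frac{P_t^{\otimes b}(\mathbf x)}{q(\mathbf x)}=\mu T(\mathbf x)-\frac{\mu^2}2+o(1),\tag{14}$$
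uniformly in $\mathbf x$ and in bounded $\mu$.

The tilt $t$ corresponds to the moment $\rho_t:=k(1-t)/t$. Define a continuous function $a\colon(0,1)\to(0,1)$ and the input $u$ by
$$\log a(t):=\frac{\log t}{2\rho_t}-\Gamma_k(\rho_t),\qquad u:=\sup_{t\in(0,1)}a(t)\big(P_t^{\otimes b}\big)^{1/k}.\tag{15}$$
Let $\mathbf f_b$ be the output of Algorithm 1 with this $u$ and $\lambda=1$. It does not depend on $\rho$. The function $u$ is non-increasing, and $\max u\le P(1)^{b/k}\to0$.

Fix $\rho$, and let $R:=u^k/q$. We claim that for every real $\eta<1$,
$$\mathbb E_q[R^\eta]\to a(\beta)^{k\eta}(1-\eta)^{-1/2}.\tag{16}$$
Given $K>0$, choose $\mu_0>K$ with $\mu_0K-\mu_0^2/2<k\log a(\beta)-1$, and suppose that $|T(\mathbf x)|\le K$. The left side of (14) is concave in $t$ and vanishes at $\mu=0$. For large $b$, it is below $k\log a(\beta)$ at $\mu=\pm\mu_0$, and hence for all $|\mu|\ge\mu_0$. Since $a\le1$, those tilts contribute less to the supremum in (15) than $t=\beta$ does.

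By (14) and the continuity of $a$, it follows that $R=a(\beta)^ke^{T^2/2+o(1)}$ uniformly on $\{|T|\le K\}$. Thus $R\Rightarrow a(\beta)^ke^{\xi^2/2}$. Moreover, $a(\beta)^k\le R\le R^*$, so Lemma 3, applied to $P^{\otimes b}$, shows that $R^\eta$ is uniformly integrable. This proves (16).

*Stages $j\ge2$.* By Lemma 2b, $u(x_B)/(1+\max u)$ is a weight. Since $z/u=R^{-1/k}$, (5) and (16) give
$$e^{\rho r_j}\le(1+\max u)^\rho\,\mathbb E_q[R^{-\rho/k}]\to a(\beta)^{-\rho}\beta^{1/2}=e^{\rho\Gamma_k(\rho)}.$$

*Stage 1.* Put
$$w:=zR^{-\alpha(k-1)/k},\qquad\eta:=(1-\alpha)\frac{k-1}k,\qquad W:=\mathbb E_q[R^\eta].$$
The function $w$ is a constant multiple of $(P^{\otimes b}/u^{k-1})^\alpha$. The ratio in parentheses is an infimum of positive multiples of the positive powers $(P^{\otimes b})^{1-t(k-1)/k}$. Hence $w$ is non-increasing. Also $\max w\to0$, because $\max z\to0$ and $R\ge a(\beta)^k$.

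Using $\rho\alpha=1-\alpha$, we find
$$\sum_{\mathbf x}w(\mathbf x)u(\mathbf x)^{k-1}=W=\mathbb E_q[(z/w)^\rho].$$
By (7), $w(x_B)/(W+\max w)$ is a weight of level 1, so $e^{\rho r_1}\le(W+\max w)^\rho\,W$. Since $1-\eta=\alpha/\beta$, (16) yields
$$\limsup r_1\le(k-1)\log a(\beta)+\frac{1+\rho}{2\rho}\log\frac\beta\alpha.$$
By (13) and (15), the right side equals $-(k-1)\Gamma_k(\rho)+k\Gamma_k(\rho)=\Gamma_k(\rho)$. ∎

### C. Proof of Item c

Suppose that the assertion fails. By countable subadditivity, there are a rational $c$ and an integer $b_0$ such that
$$S:=\{t\in(0,1):\ r(\mathbf f_b,\rho_t)\le c\text{ for all }b\ge b_0\}$$
meets $\{t:\Gamma_k(\rho_t)>c\}$ in a set of positive measure. The set $S$ is closed in $(0,1)$. Choose $\beta$ in the intersection to be a Lebesgue density point of $S$, and set $\rho=\rho_\beta$. We reach a contradiction by showing that $c\ge\Gamma_k(\rho)$.

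*Step 1: The test distributions.* Let $v:=\beta/\alpha$, fix $K>0$, and define
$$Q(\mathbf x)\propto q(\mathbf x)\,e^{(1-1/v)T(\mathbf x)^2/2}\,\mathbf 1\{|T(\mathbf x)|\le K\}.$$
By the central limit theorem, the normalizing constant has a positive limit, so $Q/q$ is bounded uniformly for large $b$. Under $Q$, the law of $T$ tends to $\mathcal N(0,v)$ conditioned on $[-K,K]$. Letting first $b\to\infty$ and then $K\to\infty$, we obtain
$$\mathbb E_Q[T^2]\to v,\qquad D(Q\|q)\to\tfrac12(v-1-\log v).\tag{17}$$

Let $\mathbf X\sim Q$, let $Y$ be its level-1 cell, and let
$$M:=T(\mathbf X)+\sqrt{v/\rho}\;\xi,$$
with $\xi$ independent of $\mathbf X$. Write $Q_M$ for the conditional law of $\mathbf X$ given $M$.

Let $\nu$ be $(1-\alpha)M$ clipped to $[-K,K]$. Let $t_M$ be the point of $S$ nearest to $\beta+\nu/(\sigma\sqrt b)$, taking the smaller one in a tie. Because $\beta$ is a density point,
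$$t_M=\beta+\frac{\nu+o(1)}{\sigma\sqrt b}\quad\text{uniformly in }M.\tag{18}$$

*Step 2: Stage 1 reveals $T$.* Let $s_j$ be the minimizers in (5) at $\rho$, and put $L_j:=\log(z/s_j)$. Since $\beta\in S$, Lemma 1a and 1b give
$$\mathbb E_q[e^{\rho L_j}]\le e^{\rho c},\qquad\mathbb E_q\big[e^{-\sum_jL_j}\big]\le1.$$
By Markov's inequality, each $L_j$ is bounded above in probability, and their sum is bounded below in probability. Hence $L_1$ is bounded in probability under $q$, and therefore under $Q$.

Now $\log z$ equals $\beta\sigma\sqrt b\,T/k$ plus a constant, and $s_1$ is a function of $Y$. It follows that $T-kL_1/(\beta\sigma\sqrt b)$ is a function of $Y$. Clip it to $[-K,K]$ and call the result $\widehat T$. Then $\mathbb E_Q[(T-\widehat T)^2]\to0$ by bounded convergence. The Gaussian maximum-entropy bound, applied to $M-\widehat T$ and to $M$, gives
$$\begin{aligned}I(\mathbf X;M\mid Y)&\le\tfrac12\log\big(1+\tfrac\rho v\,\mathbb E_Q[(T-\widehat T)^2]\big)\to0,\\ I(\mathbf X;M)&\le\tfrac12\log\big(1+\tfrac\rho v\,\mathbb E_Q[T^2]\big).\end{aligned}\tag{19}$$

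*Step 3: Adding the stages.* Apply (6) to Stage 1 with the tilt $\beta$ and the PMF $Q$:
$$c\ge H(Y)-\tfrac1kH(\mathbf X)-\gamma D(Q\|q).\tag{20}$$
Apply it to Stages $2,\dots,k$ with the tilt $t_M\in S$ and the PMF $Q_M$. Summing over these stages and averaging over $M$ gives
$$(k-1)c\ge H(\mathbf X\mid Y,M)-\tfrac{k-1}kH(\mathbf X\mid M)-(k-1)(\gamma+o(1))\,\Delta,\tag{21}$$
where $\Delta:=\mathbb E\big[D(Q_M\|P_{t_M}^{\otimes b})\big]$. By (14), (18) and $|T|\le K$,
$$\Delta=I(\mathbf X;M)+D(Q\|q)-\mathbb E[\nu T-\nu^2/2]+o(1).$$
In particular, $\Delta$ is bounded. Add (20) and (21), and use $H(Y)+H(\mathbf X|Y,M)=H(\mathbf X)-I(\mathbf X;M|Y)$ together with the first line of (19). The result is
$$kc\ge-\frac{k-1}\rho I(\mathbf X;M)-k\gamma D(Q\|q)+(k-1)\gamma\,\mathbb E[\nu T-\nu^2/2]-o(1).\tag{22}$$

Clipping can only move $(1-\alpha)M$ closer to $T$. Therefore
$$2\,\mathbb E[\nu T-\nu^2/2]=\mathbb E_Q[T^2]-\mathbb E[(T-\nu)^2]\ge(1-\alpha^2)\,\mathbb E_Q[T^2]-(1-\alpha)^2\frac v\rho.$$
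By (17), the right side tends to $(1-\alpha)v=1/\gamma$ as $b\to\infty$ and then $K\to\infty$. Substituting this, (17) and (19) into (22) gives
$$kc\ge\frac{k-1}{2\rho}\log\alpha-\frac{k\gamma}2(v-1-\log v)+\frac{k-1}2.$$
Finally, $k\gamma=(k+\rho)/\rho$ and $k\gamma(v-1)=k-1$. The right side therefore equals $k\Gamma_k(\rho)$ by (13), which contradicts $\Gamma_k(\rho)>c$. ∎

## V. Summary and Outlook

For finite-alphabet memoryless sources, letter-by-letter descriptions with unconstrained alphabets come within $1-1/k$ bits of the best normalized exponent of any $k$-stage scheme, and this constant is sharp (Section III). One description serves all moments at a bounded cost. For long blocks from a non-uniform source, that cost is $\Gamma_k(\rho)$ per block, with a converse for almost every $\rho$ (Section IV). The following questions remain open.

1) What is the best constant in Theorem 3a? It lies between $1-1/k$ and $1.43$ bits.
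2) What replaces $\Gamma_k$ when the description may depend on neither $\rho$ nor $P$?
3) How far does the constant in (3) drop if the descriptions may be noisy, or may vary with the position in the sequence?

## Appendix A: Proof of Proposition 2

For the converse, we may condition on the guesser's private randomness and delete all questions about variables that were already found. A complete string of answers then contains at most $k$ positive answers, ends with one, and determines $X^n$. Such a string of length at most $\ell$ is specified by a nonempty subset of $[1:\ell]$ with at most $k$ elements. There are at most $\ell^k$ such subsets.

Rank the sequences $x^n$ by the length of the shortest string that ends by confirming $x^n$. The resulting rank satisfies $g(X^n)\le G^k$. Proposition 1, with $\rho/k$ in place of $\rho$, gives
$$\mathbb E[G^\rho]\ge(1+n\log N)^{-\rho/k}\,e^{n\rho H_\beta(X)/k}.$$

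For achievability, let $g$ rank the sequences by decreasing probability. Enumerate the $k$-tuples of positive integers in order of their largest coordinate, and assign the $g(x^n)$-th tuple to $x^n$. Its coordinates are at most $\lceil g(x^n)^{1/k}\rceil$.

Use the first $k-1$ coordinates as ancillary variables, and guess each in increasing order. Then guess $X^n$ in the order of the last coordinate. This gives $G\le2k\,g(X^n)^{1/k}$, and Proposition 1 gives the matching exponent. ∎

## Appendix B: Proof of Lemma 1

a) For a cell $A$ and a weight $s$, Hölder's inequality gives
$$\sum_{B\subseteq A}P(B)^\alpha\le\Big(\sum_{B\subseteq A}P(B)s(B)^{-\rho}\Big)^\alpha\Big(\sum_{B\subseteq A}s(B)\Big)^{1-\alpha}.$$
Hence $\sum_{B\subseteq A}P(B)s(B)^{-\rho}\ge\big(\sum_{B\subseteq A}P(B)^\alpha\big)^{1/\alpha}$. Equality holds exactly when $s(B)=P(B)^\alpha/\sum_{B'\subseteq A}P(B')^\alpha$. Summing over $A$ proves the first identity in (5). The second follows from $P=e^{\rho H_\beta(X)/k}\,q\,z^\rho$.

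b) Sum successively over the cells of levels $k,k-1,\dots,1$.

c) Let $s$ be the minimizing weight. Jensen's inequality gives
$$\rho r_j\ge\rho\,\mathbb E_Q\log(z/s)-D(Q\|q).$$
Here $\mathbb E_Q\log z=-\frac1k\big(H(Q)+D(Q\|q)\big)$. Gibbs' inequality within each level-$(j-1)$ cell gives $-\mathbb E_Q\log s\ge H_Q(f_j(X)|f_{j-1}(X))$. Dividing by $\rho$ yields (6). ∎

## Appendix C: Proof of Lemma 2

For $j=k$, (7) is an identity for every $w$. For $j<k$, let $x_A=x_1<\dots<x_J$ be the leaders of the level-$j$ cells in $A$. Each run is maximal, so
$$\sum_{x_{i-1}<x\le x_i}u(x)^{k-j}>\lambda^{k-j},\qquad 2\le i\le J.\tag{23}$$
On the range of this sum, $w(x)\ge w(x_i)$. Multiplying (23) by $w(x_i)$ and summing over these disjoint ranges proves Item a. Summing (23) itself, with $j=1$, proves Item c.

For $j\ge2$, the construction of $A$ ensures that $\sum_{x\in A\setminus\{x_A\}}u(x)^{k-j+1}\le\lambda^{k-j+1}$. Item b is then (7) with $w=u$. ∎

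## Appendix D: Proof of Lemma 3

Fix $y>1$. Let $F$ be the set of $x$ such that $P_t(x)>y\,q(x)$ for some $t>\beta$. If $F$ is nonempty, take its least likely element and a corresponding $t$. The ratio $P_t/q$ is an increasing function of $P$, so $P_t>y\,q$ on all of $F$. Hence $q(F)\le1/y$.

The tilts $t<\beta$ are treated in the same way, using the most likely element. Thus $q(R^*>y)\le2/y$, and
$$\mathbb E_q[(R^*)^\eta]\le\int_0^\infty\min\{1,\,2y^{-1/\eta}\}\,dy=\frac{2^\eta}{1-\eta}.$$
∎
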